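# Gaussian Mutual Information of Noiseless tanh Networks: Infinite-Depth Collapse on the Ordered Side of the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian lower bound on the mutual information between the input of a random network and a hidden layer stays finite when the layer noise is removed. It then measures how much of the input a linear decoder can recover. We ask how much is left at infinite depth, for tanh networks of width $n$ with Gaussian weights and inputs. Throughout the ordered phase the bound stays between positive random constants. Without biases it is at least of order $n$ for each fixed weight variance below one. At the edge of chaos it is only $O(\log^3 n)$, although its mean field approximation is of order $n$. The same polylogarithmic upper bound holds for every fixed bias variance when the top Lyapunov exponent is negative and of size $O(1/n)$. Depth tends to infinity before width, and the estimates in $n$ hold in probability over the weights.

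## I. Introduction

The variances used to initialise a deep neural network (DNN) are commonly chosen by asking what survives of the input after many layers. We consider the DNN of width $n\ge2$

$$h^{(1)}=W_1X+b_1,\qquad h^{(\ell+1)}=W_{\ell+1}\phi(h^{(\ell)})+b_{\ell+1},\qquad \phi=\tanh. \tag{1}$$

The input is $X\sim\mathcal N(0,\sigma_x^2I)$. The weights and biases have independent $\mathcal N(0,\sigma_w^2/n)$ and $\mathcal N(0,\sigma_b^2)$ entries, with $\sigma_x,\sigma_w>0$ and $\sigma_b\ge0$. Nearby inputs merge in the ordered phase and separate in the chaotic phase, and the boundary between the two is the edge of chaos (EoC) [2], [3].

Tanner and Ughi [1] added noise to each layer and, for given weights, bounded the mutual information (MI) between $X$ and $h^{(\ell)}$ from below by

$$G_\ell=\frac12\log\frac{|\Lambda_\ell|}{|\Lambda_\ell-\sigma_x^{-2}\Sigma_\ell^\top\Sigma_\ell|}=-\frac12\sum_{j=1}^n\log(1-\rho_j^2). \tag{2}$$

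Here $\Lambda_\ell$ is the covariance of $h^{(\ell)}$, $\Sigma_\ell$ is its cross-covariance with $X$, and $\rho_1\ge\dots\ge\rho_n$ are the canonical correlations. They observed that a mean field approximation of (2) peaks at the EoC in deep layers.

Noise is needed to make the MI finite, but it is not needed for $G_\ell$. For the noiseless DNN (1) and $\ell\ge2$, $G_\ell$ is finite and equals the zero-noise limit of their bound. It also controls $R_\ell=\sum_j\rho_j^2\le2G_\ell$, where $\sigma_x^2R_\ell$ is the input variance explained by the best affine decoder.

We ask what remains of $G_\ell$ at infinite depth when there is no noise to destroy it. Rank collapse does not answer this, because (2) is unchanged by invertible linear maps of the layer. For a linear network it is infinite at every depth.

Our main contribution is that the nonlinearity alone makes $G_\ell$ collapse as the EoC is approached from the ordered side. Let $\lambda_1$ be the top Lyapunov exponent of the layer Jacobians, so that the ordered phase at width $n$ is $\lambda_1<0$.

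- If $\lambda_1<0$, then almost surely $0<\liminf_\ell G_\ell\le\limsup_\ell G_\ell<\infty$ (Proposition 1).
- If $\lambda_1<0$ and $|\lambda_1|=O(1/n)$, with $\sigma_b\ge0$ fixed and $\sigma_w$ in a compact subset of $(0,\infty)$, then $G_\ell=O(\log^3n)$ at large depth with probability tending to one (Proposition 3). This includes the EoC point $(\sigma_w,\sigma_b)=(1,0)$.
- If $\sigma_b=0$ and $\sigma_w<1$ is fixed, then $G_\ell\ge cn$ at large depth, with probability as close to one as desired for a suitable $c>0$ (Proposition 4).

The cause is a competition for the $n$ neurons. Products of slowly decaying coordinates outlast quickly decaying coordinates and displace them. Near the EoC such products are so numerous that $O(\log^2n)$ coordinates fill the whole layer.

Section II identifies these coordinates and Section III counts them. Section IV turns the count into an upper bound on $G_\ell$. Section V compares this with the interior of the ordered phase and with the mean field approximation.

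## II. The Gaussian Bound at Large Depth

At fixed depth and large width, the MI of noisy multi-layer models is given by a replica formula [4], [5], and the covariances in (2) have been studied by linearisation [6], [7]. With the width sent to infinity first, correlations between pairs of inputs have a non-trivial depth limit at $(1,0)$ [8]. Lyapunov exponents describe the rank collapse of Jacobians [9], [10], and [11] treats worst-case input recovery in ReLU networks. We know of no earlier estimate of (2) itself at unbounded depth.

The tool in this section comes from normal form theory, where sums of Lyapunov exponents and monomials in linearising coordinates are classical; see [12], [13] for non-autonomous versions. We prove the form that we need. In this section $n$ is fixed, $\lambda_1<0$, and constants may depend on $n$.

### A. Lyapunov exponents

Put $F_\ell(x)=\phi(W_\ell x+b_\ell)$, $x_\ell=\phi(h^{(\ell)})$ and $Q=[-1,1]^n$. Let $V_\ell\subset L^2$ be the span of the centred coordinates of $h^{(\ell)}$, or equivalently of $x_{\ell-1}$. The $\rho_j$ are the cosines of the principal angles between $V_\ell$ and the linear functions of $X$, so they depend continuously on $V_\ell$.

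We use a reference orbit $z_\ell=F_\ell(z_{\ell-1})$, $\ell\ge2$. If $\sigma_b=0$, take $z_\ell=0$. If $\sigma_b>0$, a step from $z$ has law $\phi(\mathcal N(0,qI))$ with $q\in[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. Doeblin's condition therefore holds, and we draw $z_1$ independently from the stationary law. In both cases $(z_{\ell-1},W_\ell,b_\ell)_{\ell\ge2}$ is stationary and mixing. We extend it to the past with auxiliary variables independent of the true first layer.

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ be the Lyapunov exponents of $J_\ell=F_\ell'(z_{\ell-1})$. They are finite because $\phi'(u)\ge e^{-2|u|}$ and $\log\|W_\ell^{\pm1}\|$ is integrable.

Let $\mathcal A$ be the set of nonzero multi-indices $\alpha\in\mathbb N^n$, restricted to odd $|\alpha|$ when $\sigma_b=0$. List the numbers $\alpha\cdot\lambda$, $\alpha\in\mathcal A$, with multiplicity as $\mu_1\ge\mu_2\ge\cdots$, and set

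$$k=\#\{i:\lambda_i\ge\mu_n\}. \tag{3}$$

For $y\in Q$ write $\delta_\ell(y)=F_\ell\circ\dots\circ F_2(y)-z_\ell$.

**Lemma 1.** *Almost surely $|\delta_\ell(y)|\le e^{\lambda_1\ell+o(\ell)}|y-z_1|$, uniformly on $Q$.*

*Proof.* Let $0<\epsilon<|\lambda_1|$, and choose $s$ with $\mathbb E\log\|J_{s+1}\cdots J_2\|<s(\lambda_1+\epsilon)$. Let $K_t$ be the Lipschitz constant of $F_{t+s}\circ\dots\circ F_{t+1}$ on the ball $B(z_t,r)$. By monotone convergence, $\mathbb E\log K_t<s(\lambda_1+\epsilon)$ for small $r$. The ergodic theorem gives

$$\varrho_t=r\Big/\sup_{m\ge0}\prod_{i<m}K_{t+is}>0 .$$

An orbit within $\varrho_t$ of $z_t$ at time $t$ stays in these balls at the times $t+is$. It therefore contracts with exponent at most $\lambda_1+\epsilon$. The layers between these times contribute a factor $e^{o(\ell)}$.

It remains to capture all of $Q$. The set $F_t(Q)$ has diameter at most $2\sqrt n\|W_t\|$, and $\varrho_t$ depends only on $z_t$ and later layers. There is $\eta\in(0,1)$ with $\mathbb P(\varrho_t>\eta\mid z_{t-1},W_t)\ge\eta$ whenever $\|W_t\|\le1$. For $\sigma_b=0$ this follows from independence. For $\sigma_b>0$ it holds because the conditional law of $W_tz_{t-1}+b_t$ dominates a fixed multiple of Lebesgue measure on the unit ball.

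Thus $F_t(Q)\subset B(z_t,\varrho_t)$ has positive probability, and by ergodicity it occurs for some $t$. ∎

### B. Limiting coordinates

Let $p=2n+1$ and $\theta=(p+1)\lambda_1$. The indices $(d,0,\dots,0)$ with $d\le p$ odd show that $\mu_{n+1}>\theta$. Every $\alpha$ with $\alpha\cdot\lambda>\theta$ has $|\alpha|\le p$.

Let $v(\delta)$ be the vector of monomials $\delta^\alpha$ with $\alpha\in\mathcal A$ and $|\alpha|\le p$, and put $v_\ell=v(\delta_\ell)$. Taylor expansion of $F_\ell$, which is odd when $\sigma_b=0$, and Lemma 1 give

$$v_\ell=A_\ell v_{\ell-1}+e_\ell,\qquad |e_\ell|\le C(1+\|W_\ell\|)^{p+1}|\delta_{\ell-1}|^{p+1}\le e^{\theta\ell+o(\ell)}|y-z_1|^{p+1}. \tag{4}$$

The matrix $A_\ell$ is block triangular with symmetric powers of $J_\ell$ on the diagonal, and $\log\|A_\ell^{\pm1}\|$ is integrable. A stationary ergodic block triangular product of this kind has the exponents of its diagonal blocks [15]. Here these are the numbers $\alpha\cdot\lambda$.

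Put $M_\ell=A_\ell\cdots A_2$. The two-sided multiplicative ergodic theorem [14] gives, for each exponent $\mu$, projections $\pi_\ell^\mu$ whose rank is the multiplicity of $\mu$. They sum to the identity and satisfy

$$\pi_\ell^\mu M_\ell=M_\ell\pi_1^\mu,\qquad \|M_\ell\pi_1^\mu\|\le e^{\mu\ell+o(\ell)},\qquad\|M_\ell^{-1}\pi_\ell^\mu\|\le e^{-\mu\ell+o(\ell)} .$$

By (4),

$$M_\ell^{-1}\pi_\ell^\mu v_\ell=\pi_1^\mu v_1+\sum_{j=2}^\ell M_j^{-1}\pi_j^\mu e_j . \tag{5}$$

For $\mu>\theta$ this converges uniformly on $Q$ to a continuous function $\Psi^\mu$, with error at most $e^{(\theta-\mu)\ell+o(\ell)}$. For $\mu\le\theta$ it is itself at most $e^{(\theta-\mu)\ell+o(\ell)}$. Hence

$$\Psi^\mu(y)=\pi_1^\mu v(y-z_1)+O(|y-z_1|^{p+1}), \tag{6}$$

$$v_\ell=\sum_{\mu>\theta}M_\ell\Psi^\mu+O(e^{\theta\ell+o(\ell)}). \tag{7}$$

For $t>\theta$, let $\mathcal U_t$ be the span of the components of the $\Psi^\mu$ with $\mu\ge t$. By (6), it has dimension $N_t=\#\{\alpha\in\mathcal A:\alpha\cdot\lambda\ge t\}$ and contains no nonzero constant. Its elements do not depend on the first layer, and they are odd when $\sigma_b=0$.

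**Lemma 2.** *Call a sequence of polynomials $a_\ell$ $t$-bounded if they have bounded degree, exponents in $\mathcal A$, and coefficients at most $e^{-t\ell+o(\ell)}$.*

*(a) For $t>\theta$ and such a sequence, the uniform distance from $a_\ell(\delta_\ell)$ to $\mathcal U_t$ tends to zero. Every element of $\mathcal U_t$ is the uniform limit of $a_\ell(\delta_\ell)$ for some such sequence.*

*(b) There are $\psi_i\in\mathcal U_{\lambda_i}$, $i\le k$, such that for every $t\ge\mu_n$ the monomials $\psi^\alpha$ with $\alpha\in\mathcal A$ and $\alpha\cdot\lambda\ge t$ form a basis of $\mathcal U_t$.*

*Proof.* (a) Terms of degree above $p$ are negligible by Lemma 1. Substitute (7) into the others. The terms with $\mu\ge t$ lie in $\mathcal U_t$, and the rest tend to zero. The converse is (5).

(b) Embed $\mathbb R^n$ as the degree-one coordinates of $v$. This subspace is invariant, and $A_\ell$ acts on it as $J_\ell$. Suppose every function in $\mathcal U_t$ has zero derivative at $z_1$ in the direction $\xi$. Then (6) gives $\pi_1^\mu\xi=0$ for all $\mu\ge t$, so $\xi$ has exponent less than $t$.

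The gradients at $z_1$ of the functions in $\mathcal U_t$ therefore span at least $\#\{i:\lambda_i\ge t\}$ dimensions. Choose $\psi_i\in\mathcal U_{\lambda_i}$ successively with independent gradients.

An index with $\alpha\cdot\lambda\ge\mu_n$ involves only the first $k$ variables. Multiplying approximating polynomials and applying (a) shows that $\psi^\alpha\in\mathcal U_{\alpha\cdot\lambda}$. The monomials are linearly independent, as their lowest-order terms at $z_1$ show, and there are $N_t$ of them. ∎

### C. The limit of the bound

To whiten the layer we need a lower bound on its covariance.

**Lemma 3.** *Almost surely, for each $j\le n$, the $j$th principal component of $x_\ell$ has standard deviation at least $e^{\mu_j\ell-o(\ell)}$.*

*Proof.* Let $\Gamma_\ell$ be the covariance of $v_\ell(x_1)$. Since $x_1$ has a positive density on the open cube, $\sum_{\mu\ge\mu_j}\Psi^\mu(x_1)$ has a covariance of rank $N_{\mu_j}\ge j$. By (5), this vector is the limit of images of $v_\ell$ under matrices of norm at most $e^{-\mu_j\ell+o(\ell)}$. The $j$th singular value of $\Gamma_\ell^{1/2}$ is therefore at least $e^{\mu_j\ell-o(\ell)}$.

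By (4), $\delta_{\ell+1}=Tv_\ell+O(e^{\theta\ell+o(\ell)})$, where $T$ consists of the degree-one rows of $A_{\ell+1}$. Let the columns of $B$ be the top $n$ orthonormal eigenvectors of $\Gamma_\ell$. Since $\theta<\mu_j$, it suffices to prove $s_{\min}(TB)\ge e^{-o(\ell)}$.

Condition on $z_1$ and the first $\ell$ layers. The rows of $T$ are then independent copies of

$$r=\big(\phi^{(|\alpha|)}(u)\,w^\alpha/\alpha!\big)_\alpha,\qquad u=w\cdot z_\ell+b,$$

where $w$ and $b$ are the weights and bias of one neuron. We claim that, uniformly over unit vectors $a$ and $z_\ell\in Q$,

$$\mathbb P(|r\cdot a|\le\eta)\le C\eta^c. \tag{8}$$

We use the Carbery–Wright inequality [16]: a polynomial $f$ of degree at most $p$ in Gaussian variables satisfies $\mathbb P(|f|\le\eta\|f\|_{L^2})\le Cp\,\eta^{1/p}$. If $\sigma_b=0$, then $u=0$ and every odd derivative of tanh at zero is nonzero, so (8) follows.

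If $\sigma_b>0$, condition also on $u$. Then $w$ is Gaussian with mean $O(|u|)$ and uniformly nondegenerate covariance. The conditional $L^2$ norm of $r\cdot a$ is thus at least

$$c(1+|u|)^{-p}\min_{1\le d\le p}|\phi^{(d)}(u)| .$$

Each $\phi^{(d)}(u)$ is a nonzero polynomial in $\tanh u$, and $\tanh u$ has a uniformly bounded density. This lower bound is therefore below $\sqrt\eta$ with probability at most $C\eta^c$, which proves (8).

Apply (8) with $a=B\nu$, where $\nu$ is a unit normal to all rows of $TB$ but one. The least singular value is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Hence $\mathbb P(s_{\min}(TB)\le\eta)\le C\eta^c$, and Borel–Cantelli completes the proof. ∎

**Proposition 1.** *Suppose $\lambda_1<0$. Almost surely the sequence $(V_\ell)$ is relatively compact, and each of its limit points is an $n$-dimensional subspace of*

$$\mathcal P=\operatorname{span}\{\psi(x_1)^\alpha-\mathbb E_X\psi(x_1)^\alpha:\ \alpha\in\mathcal A,\ \alpha\cdot\lambda\ge\mu_n\}.$$

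*Moreover $0<\liminf_\ell G_\ell\le\limsup_\ell G_\ell<\infty$, and $G_\ell$ converges if $\mu_n>\mu_{n+1}$.*

*Proof.* By Lemma 3, the normalised $j$th principal component of $x_\ell$ is the centred version of $a_\ell\cdot\delta_\ell(x_1)$, with $|a_\ell|\le e^{-\mu_j\ell+o(\ell)}$. By Lemma 2 it approaches the centred version of $\mathcal U_{\mu_j}$. This proves the first claim. If $\mu_n>\mu_{n+1}$, then $\dim\mathcal P=n$, so $V_\ell\to\mathcal P$.

The functions in $\mathcal P$ are bounded, so no nonzero one is linear in $X$. Every limit point therefore has $\rho_1<1$, and $\limsup G_\ell<\infty$.

The first $N_{\lambda_1}\le n$ principal components approach a space of dimension $N_{\lambda_1}$. Every limit point thus contains the centred version of $f(h^{(1)})$, where $f=\psi_1\circ\phi$. It remains to show that this function is correlated with $X$.

The function $f$ is bounded, continuous, nonconstant and independent of the first layer. Put $K=(\sigma_x^2W_1W_1^\top)^{-1}$. The covariance of $h^{(1)}$ with $f(h^{(1)})$ is a positive multiple of

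$$m(K,b_1)=\int y\,f(b_1+y)\,e^{-y^\top Ky/2}\,dy ,$$

which is real analytic in $(K,b_1)$. If $m(\cdot,b)\equiv0$, differentiation in $K$ shows that $f(b+\cdot)$ is orthogonal to all odd polynomials in Gaussian $L^2$, and hence is even.

For $\sigma_b=0$ this is impossible at $b=0$, since $f$ is odd and nonzero. For $\sigma_b>0$ it cannot hold for every $b$, since $f$ would then be constant. A nonzero analytic function vanishes only on a null set, so $m(K,b_1)\ne0$ almost surely. ∎

## III. Counting the Surviving Coordinates

From now on $\sigma_x$ and $\sigma_b$ are fixed, $\sigma_w$ lies in a fixed compact subset of $(0,\infty)$, and constants do not depend on $n$.

For $\sigma_b=0$ we have $J_\ell=W_\ell$, and Newman's formula [17] is $\lambda_i=\log\sigma_w+\frac12\mathbb E\log(\chi^2_{n-i+1}/n)$. The digamma function lies between $\log(x-\frac12)$ and $\log x-\frac1{2x}$, so

$$\log\Big(1-\frac in\Big)\le2(\lambda_i-\log\sigma_w)\le\log\Big(1-\frac{i-1}n\Big)-\frac1{n-i+1}\le-\frac in. \tag{9}$$

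In particular $-1/n\le\lambda_1<0$ at $(\sigma_w,\sigma_b)=(1,0)$. The spacing of order $1/n$ persists with biases.

**Lemma 4.** *For $n\ge C$ and $1\le j\le cn$, we have $(cj-C)/n\le\lambda_1-\lambda_j\le Cj/n$.*

*Proof.* For $\sigma_b=0$ use (9). Let $\sigma_b>0$. Push a uniformly random $j$-dimensional subspace forward by the Jacobians. Then $S_j=\lambda_1+\dots+\lambda_j$ is the Cesàro limit of the expected logarithmic volume growth per step.

Consider one step from a point $z$ and a subspace $\mathcal E$, and let $a$ be the squared cosine of the angle between them. Choose an orthonormal basis $u_1,\dots,u_j$ of $\mathcal E$ with $u_2,\dots,u_j\perp z$. With $q=\sigma_b^2+\sigma_w^2|z|^2/n$, we can write

$$Wz+b=\sqrt q\,Z,\qquad Wu_i=\sigma_wn^{-1/2}g_i,\qquad g_1=\sqrt{1-r^2}\,g+rZ .$$

Here $Z,g,g_2,\dots,g_j$ are independent standard Gaussian vectors. Also $r^2\le\gamma a$, where $\gamma=\max\sigma_w^2/(\sigma_w^2+\sigma_b^2)<1$. The new point is $z'=\phi(\sqrt qZ)$. The new subspace is spanned by the $Dg_i$, where $D=\operatorname{diag}\phi'(\sqrt qZ)\preceq I$.

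*Negative moments.* Let $P$ be an orthogonal projection of corank at most $n/4$, independent of $g$. At least half the diagonal entries of $D$ are at least $d=\exp(-2\sqrt{2q/n}\,|Z|)$. So $PD$ has $\lfloor n/4\rfloor$ singular values at least $d$, and $|PDg_1|^2$ conditionally dominates $(1-\gamma)d^2\chi^2_{\lfloor n/4\rfloor}$. For each fixed $s$ and large $n$,

$$\mathbb E\,(|PDg_1|^2/n)^{-s}\le C_s. \tag{10}$$

The case $r=0$ covers the other $g_i$.

*Alignment.* Orthogonalise $Dg_2,\dots,Dg_j,Dg_1$ in this order, and let $\hat z=z'/|z'|$. The new squared cosine $a'$ is a sum of terms $(\hat z\cdot PDg_i)^2/|PDg_i|^2$, where $P$ removes the earlier vectors. For $i\ge2$ the numerator is the square of a conditionally Gaussian variable of variance at most one. By (10), each such term has mean at most $C/n$.

For the last term put $w=PDZ$. For any $\epsilon>0$, its mean is at most

$$(1+\epsilon)\,r^2\,\mathbb E\frac{|w|^2}{|PDg_1|^2}+\frac{C_\epsilon}n .$$

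Since $\phi'(u)^2$ decreases in $|u|$, we have $\mathbb E|DZ|^2\le\mathbb E\operatorname{tr}D^2$. Thus, up to errors of $L^2$ norm $O(\sqrt n)$, we have $|w|^2\le\operatorname{tr}D^2$ and

$$|PDg_1|^2\ge(1-r^2)(\operatorname{tr}D^2-j)+r^2|w|^2\ge|w|^2-j .$$

By (10), the expected ratio above is at most $1+C(j/n+n^{-1/2})$. For small $\epsilon$ and $c$, we obtain $\mathbb Ea'\le\frac{1+\gamma}2a+Cj/n$. Along the orbit, therefore, $\limsup\mathbb Er^2\le Cj/n$.

*Volume.* The expected logarithmic volume growth depends on $r$ only through $\mathbb E\log|PDg_1|^2$. This function is even in $r$, and (10) bounds its second derivative. Replacing $r$ by zero thus costs $O(r^2)$.

Given $D$, let $\xi_1,\xi_2,\dots$ be independent copies of $Dg$. Let $\Pi$ project onto the span of the columns of $\Xi=[\xi_1,\dots,\xi_{i-1}]$, and put $\zeta_i(q)=\mathbb E\log(|(I-\Pi)\xi_i|^2/n)$. With $q$ in its stationary law,

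$$2S_j=j\log\sigma_w^2+\sum_{i\le j}\mathbb E\zeta_i(q)+O(j/n). \tag{11}$$

Now $\zeta_1-\zeta_i=-\mathbb E\log(1-t)$, where $t=|\Pi\xi_i|^2/|\xi_i|^2$. This is at most $\mathbb E[t/(1-t)]\le C(i-1)/n$, by (10).

For a lower bound, note that $|\Xi^\top\xi_i|\le\sqrt t\,\|\Xi\|\,|\xi_i|$ and $\mathbb E\|\Xi\|^2|\xi_i|^2\le Cn^2$. Given $D$ and $\xi_i$, the vector $\Xi^\top\xi_i$ is $\mathcal N(0,|D\xi_i|^2I)$, so $\mathbb E|\Xi^\top\xi_i|\ge c\sqrt{(i-1)n}$. Cauchy–Schwarz gives $\mathbb Et\ge c(i-1)/n$.

Hence $(cj^2-Cj)/n\le j\lambda_1-S_j\le Cj^2/n$. Monotonicity of the exponents gives $j\lambda_1-S_j\le j(\lambda_1-\lambda_j)\le2j\lambda_1-S_{2j}$, and the lemma follows. ∎

For $j=1$, (11) gives $2\lambda_1=\mathbb E\log\big(\sigma_w^2\,\mathbb E_Z\phi'(\sqrt qZ_1)^2\big)+O(1/n)$. Thus $\lambda_1=0$ is the finite-width form of the EoC condition in [2].

**Proposition 2.** *If $\lambda_1<0$, then $k\le C(n|\lambda_1|+\log n)\log n$. If $\sigma_b=0$ and $\sigma_w$ is fixed, then as $n\to\infty$*

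$$k\sim(1-\sigma_w^4)\,n\quad(\sigma_w<1),\qquad k\sim\frac3{2\pi^2}\log^2n\quad(\sigma_w=1).$$

*Proof.* Let $m=\lceil\log_2n\rceil+1$. There are at least $n$ square-free monomials of odd degree in $m$ variables. By Lemma 4, $\mu_n\ge m\lambda_m\ge m\lambda_1-Cm^2/n$. The lower bound of Lemma 4, applied at $j=\min(k,\lfloor cn\rfloor)$, gives the first claim.

Let $\sigma_b=0$ and $\sigma_w<1$. Cubic monomials in $m=\lceil(6n)^{1/3}\rceil$ variables show that $\mu_n\ge3\lambda_m$. Only degree-one indices can have exponent above $3\lambda_1$, and $\lambda_n\to-\infty$, so $\mu_n\le3\lambda_1$ for large $n$. Thus $\mu_n\to3\log\sigma_w$, and (9) gives $k/n\to1-\sigma_w^4$.

For $\sigma_w=1$, (9) gives $i\le-2n\lambda_i\le i/(1-i/n)$. View $\alpha$ as a partition of $\sum_i i\alpha_i$ into an odd number of parts. Let $m$ be the least integer such that at least $n$ of these partitions have size at most $m$.

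The number of such partitions lies between $\mathsf p(m-1)$ and $m\,\mathsf p(m)$, where $\mathsf p$ is the partition function. The Hardy–Ramanujan formula $\log\mathsf p(m)\sim\pi\sqrt{2m/3}$ [18] gives $m\sim\frac3{2\pi^2}\log^2n$. Finally $m\le-2n\mu_n\le m/(1-m/n)$, so $k\in\{m-1,m\}$ for large $n$. ∎

## IV. An Upper Bound near the Edge of Chaos

A count of variables does not by itself bound $G_\ell$. Many nonlinear functions of one variable can correlate with many directions of $X$, and a single correlation close to one makes (2) large. We treat these two obstacles in turn.

### A. Polynomial layers have small entropy

**Lemma 5.** *Let $V$ be an $n$-dimensional subspace of $\mathcal P$, with canonical correlations $\rho_j$ and Gaussian bound $G(V)$. For an absolute constant $C$,*

$$\sum_j\rho_j^2\le Ck\log n,\qquad G(V)\le\frac k2\log\frac1{1-\rho_1^2}+Ck\log n .$$

*Proof.* Let $Y\in\mathbb R^n$ list an orthonormal basis of $V$. Each $Y_i$ is a polynomial of degree at most $p=2n+1$ in the same $k$ variables. For $0<\epsilon\le1$, round $Y$ down to the grid of mesh $\eta=\epsilon/\sqrt n$, obtaining $\hat Y$. Put $T=\lfloor|Y|\rfloor+1$.

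Given $T$, the value of $\hat Y$ is determined by the signs of at most $5nT/\eta$ polynomials $Y_i-t\eta$, $t\in\mathbb Z$. Warren's theorem [19], in the form of [20], states that $s\ge k$ polynomials of degree at most $p$ in $k$ variables have at most $(8eps/k)^k$ sign patterns, zeros included. This bound does not involve the coefficients.

Since $\mathbb ET\le\sqrt n+1$, we have $H(T)\le1+\log(\sqrt n+1)$, and hence

$$H(\hat Y)\le k\log(1/\epsilon)+Ck\log n .$$

For an independent standard Gaussian vector $Z$,

$$I(X;Y+\epsilon Z)\le H(\hat Y)+\tfrac n2\log(1+\eta^2/\epsilon^2)\le H(\hat Y)+\tfrac12 .$$

As $X$ is Gaussian, this MI is at least that of a jointly Gaussian pair with the same covariance [1, Prop. 1]. Therefore

$$-\frac12\sum_j\log\Big(1-\frac{\rho_j^2}{1+\epsilon^2}\Big)\le k\log\frac1\epsilon+Ck\log n .$$

Taking $\epsilon=1$ gives the first claim. For $\epsilon^2=(1-\rho_1^2)/n$ we have $1-\rho_j^2/(1+\epsilon^2)\le(1+1/n)(1-\rho_j^2)$. The left side is then at least $G(V)-\frac12$, which gives the second claim. ∎

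### B. Later layers cannot undo the first nonlinearity

**Lemma 6.** *There is $C$ such that $\sup_{\ell\ge2}\mathbb P(1-\rho_1^2<n^{-C})\to0$ as $n\to\infty$.*

*Proof.* Condition on all layers except the second, so that $h^{(\ell)}$ is a fixed function of $h^{(2)}$. With probability $1-o(1)$ the first layer has the following properties, which we assume:

- $\|W_1\|\le C$, $\|W_1^{-1}\|\le n^2$ and $\|b_1\|_\infty\le C\sqrt{\log n}$;
- at least half the neurons have bias at most $C$ in absolute value and a weight row of norm at least $c$.

Draw $m=2n+1$ independent inputs $X_s$. Put $u_s=W_1X_s+b_1$, $y_s=\phi(u_s)$ and $\bar y=\mathbb E_Xy_s$. For each $i$, choose measurably a unit vector $\nu\in\mathbb R^m$ orthogonal to the following $2n$ vectors:

- the constant vector;
- the $n$ vectors $(h^{(\ell)}_j(X_s))_s$;
- the $n-1$ vectors $(u_{s,j})_s$ with $j\ne i$.

Put $\Phi_i=\sum_s\nu_su_{s,i}$. We show that $\min_i|\Phi_i|\ge n^{-C}$ with probability $1-o(1)$.

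Let $\tilde y_s$ be $y_s-\bar y$ with coordinate $i$ set to zero. It is a centred $C$-Lipschitz function of $X_s$, and $\mathbb E|\tilde y_s|^2\ge cn$. By Gaussian concentration, the event $\mathcal G$ on which, for all $i$ and $s\ne s'$,

$$\|W_2\|\le C,\quad|b_2|\le n,\quad\|u_s\|_\infty\le C\sqrt{\log n},\quad|\tilde y_s|\ge c\sqrt n,\quad|\tilde y_s\cdot\tilde y_{s'}|\le|\tilde y_{s'}|\log n$$

has probability $1-o(1)$.

Fix $i$ and $s_0$, and condition on all $u_{s,j}$ with $j\ne i$. Put $w=\tilde y_{s_0}/|\tilde y_{s_0}|^2$ and $\xi_s=w\cdot\tilde y_s$. On $\mathcal G$ we have $\xi_{s_0}=1$ and $|\xi_s|\le Cn^{-1/2}\log n$ for $s\ne s_0$.

With $e_i$ the $i$th basis vector, define a flow $\mathcal T_t$ on the remaining variables by

$$y_{s,i}\mapsto y_{s,i}+t\xi_s,\qquad W_2\mapsto W_2-tW_2e_iw^\top,\qquad b_2\mapsto b_2+t(w\cdot\bar y)W_2e_i .$$

When $\sigma_b=0$ we have $\bar y=0$, and $b_2$ is omitted. Since $w_i=0$, the flow preserves volume and fixes every $W_2y_s+b_2$. It therefore fixes $\nu$.

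The $u_{s,i}$ are conditionally independent Gaussians of variance at least $\sigma_x^2n^{-4}$. In a $1/n$-neighbourhood of $\mathcal G$, the velocity of the flow and the gradient of the joint log-density are thus bounded by powers of $n$. So there is $\tau=n^{-C_1}$ such that $\mathbb P(\mathcal T_t\mathcal B)\ge\frac12\mathbb P(\mathcal B)$ for all $\mathcal B\subset\mathcal G$ and $0\le t\le\tau$.

Along an orbit, the times at which $\max_s|u_{s,i}|\le C\sqrt{\log n}$ form an interval. On it, $2\le\operatorname{artanh}'''(y_{s,i})\le8\cosh^6u_{s,i}=n^{o(1)}$. If $|\nu_{s_0}|\ge m^{-1/2}$, then for large $n$

$$\Big|\frac{d^3\Phi_i}{dt^3}\Big|=\Big|\sum_s\nu_s\xi_s^3\operatorname{artanh}'''(y_{s,i})\Big|\ge2m^{-1/2}-\sqrt m\,n^{-3/2+o(1)}\ge m^{-1/2}.$$

If $|f'''|\ge A$ on an interval, then $\{|f|\le\epsilon\}$ has measure at most $C(\epsilon/A)^{1/3}$ there [21]. For $\mathcal B=\mathcal G\cap\{|\nu_{s_0}|\ge m^{-1/2},\ |\Phi_i|\le\epsilon\}$, Fubini's theorem gives

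$$\tfrac12\tau\,\mathbb P(\mathcal B)\le\int_0^\tau\mathbb P(\mathcal T_t\mathcal B)\,dt\le C(\epsilon\sqrt m)^{1/3}.$$

Take $\epsilon=n^{-3C_1-10}$ and sum over $i$ and $s_0$. Some $s_0$ always has $|\nu_{s_0}|\ge m^{-1/2}$, so $\min_i|\Phi_i|>\epsilon$ with probability $1-o(1)$.

Hence, for all but a fraction $o(1)$ of the weights, this event has conditional probability at least $\frac12$ over the inputs. For such weights choose $a$, $d$ and $d_0$ with

$$\operatorname{Var}_X(a\cdot h^{(1)})=1,\qquad\mathbb E_X(a\cdot h^{(1)}-d\cdot h^{(\ell)}-d_0)^2=1-\rho_1^2 .$$

Then $|a|\ge c$. The vector of the $m$ sampled residuals has inner product $a_i\Phi_i$ with the $i$th normal $\nu$. On the event, its squared norm is therefore at least $\epsilon^2|a|^2/n$. Taking expectations gives $m(1-\rho_1^2)\ge c\epsilon^2/n$. ∎

**Proposition 3.** *Fix $\sigma_x>0$, $\sigma_b\ge0$ and a compact set of positive values of $\sigma_w$. For each $n$, let $\sigma_w$ be a value in this set with $\lambda_1<0$. Put $\mathcal L_n=(n|\lambda_1|+\log n)\log^2n$. There is $C$ such that*

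$$\limsup_{\ell\to\infty}R_\ell\le C\mathcal L_n\ \text{ almost surely},\qquad\lim_{n\to\infty}\limsup_{\ell\to\infty}\mathbb P(G_\ell>C\mathcal L_n)=0 .$$

*In particular $\mathcal L_n=O(\log^3n)$ whenever $|\lambda_1|=O(1/n)$, which includes $(\sigma_w,\sigma_b)=(1,0)$.*

*Proof.* Proposition 1 and Lemma 5 show that, almost surely, both $R_\ell$ and $G_\ell-\frac k2\log\frac1{1-\rho_1^2}$ have upper limit at most $Ck\log n$. Lemma 6 bounds the subtracted term by $Ck\log n$ with probability $1-o(1)$, uniformly in $\ell$. Proposition 2 gives $k\log n\le C\mathcal L_n$. ∎

## V. Comparison with the Ordered Phase and the Mean Field Value

At a fixed distance from the EoC, a positive fraction of the input remains linearly decodable.

**Proposition 4.** *Let $\sigma_b=0$, $\sigma_w<1$ and $\eta>0$. There are $c>0$, $n_0$ and $\ell_0$, depending only on $(\sigma_w,\sigma_x,\eta)$, such that*

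$$\mathbb P(2G_\ell\ge R_\ell\ge cn)\ge1-\eta\qquad\text{for all }n\ge n_0,\ \ell\ge\ell_0 .$$

*Proof.* Write $\sigma=\sigma_w$, $x_0=X$ and $r_j=x_j-W_jx_{j-1}$. Choose $\kappa>0$ with $\sigma^2<1-\sqrt\kappa$. Then choose $\beta>1/(\sigma(1-\sqrt\kappa))$ and $\vartheta>\sigma^3$ with $\beta\vartheta<1$. Note that $\vartheta<\sigma$.

Since $|\phi(u)|\le|u|$ and $|\phi(u)-u|\le|u|^3/3$, for large $n$ and all $j$

$$\mathbb E|r_j|^4\le Cn^2\big(\sigma^{12}\,\mathbb E(\chi_n^2/n)^6\big)^j\le Cn^2\vartheta^{4j}.$$

Let $\ell>L$, and let $U_\ell$ select the first $m=\lfloor\kappa n\rfloor$ coordinates. Working backwards, write $U_jW_j=B_jU_{j-1}$, where $B_j$ is positive definite and $U_{j-1}$ has orthonormal rows. The $U_jW_j$ are independent $m\times n$ Gaussian matrices.

Their least singular value tends to $\sigma(1-\sqrt\kappa)$ in probability [22], and it is below $t$ with probability at most $(Ct)^{n-m+1}$ [23, Prop. 10.4]. Hence $\mathbb E\|B_j^{-1}\|^4\le\beta^4$ for large $n$.

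The vector

$$Y=B_{L+1}^{-1}\cdots B_\ell^{-1}U_\ell x_\ell=U_Lx_L+\sum_{j=L+1}^\ell B_{L+1}^{-1}\cdots B_j^{-1}U_jr_j$$

has its coordinates in $V_{\ell+1}$. By Cauchy–Schwarz, the sum has $L^2$ norm at most $C\sqrt n\sum_{j>L}\beta^{j-L}\vartheta^j\le C\sqrt n\,\vartheta^L$.

We test $Y$ against $Y'=U_LPX$, where $P=W_L\cdots W_1$. Put $q_1=\sigma^2\sigma_x^2$ and $q_{j+1}=\sigma^2\mathbb E\phi(\sqrt{q_j}Z)^2$, with $Z\sim\mathcal N(0,1)$. The law of large numbers, applied layer by layer, and Gaussian integration by parts give

$$\frac{x_L\cdot PX}n\ \longrightarrow\ \sigma_x^2\sigma^{2L}\prod_{j\le L}\mathbb E\phi'(\sqrt{q_j}Z)\ \ge\ c_0\sigma^{2L}$$

in probability. The constant $c_0>0$ does not depend on $L$, because $\mathbb E\phi'(\sqrt qZ)\ge e^{-q}$ and $q_j\le\sigma_x^2\sigma^{2j}$.

The frame $U_L$ is uniformly distributed and independent of $X,W_1,\dots,W_L$. So $U_Lx_L\cdot Y'/n$ tends to $\kappa$ times this limit, uniformly in $\ell$. It is bounded in $L^2$, so its average over $X$ has the same limit.

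Write $\|\cdot\|_X$ for the $L^2$ norm over the input. By Markov's inequality, with probability at least $1-\eta/2$,

$$\|Y-U_Lx_L\|_X\le C_\eta\sqrt n\,\vartheta^L,\qquad\|x_L\|_X+\|Y'\|_X\le C_\eta\sqrt n\,\sigma^L .$$

Fix $L$ with $C_\eta^2\vartheta^L\le\kappa c_0\sigma^L/4$. For large $n$, with probability at least $1-\eta$, we then have

$$\mathbb E_X[Y\cdot Y']\ge\kappa c_0\sigma^{2L}n/4,\qquad\|Y\|_X\le2C_\eta\sqrt n,\qquad\|P\|\le3^L .$$

Projecting each coordinate of $X$ onto $V_{\ell+1}$ gives $\mathbb E_X[Y\cdot Y']\le\|Y\|_X\|P\|\,\sigma_x\sqrt{R_{\ell+1}}$. Hence $R_{\ell+1}\ge cn$. ∎

The mean field approximation of [1] replaces both matrices in (2) by their wide-limit means. With no noise and no biases, its value is

$$-\frac n2\log\Bigg(1-\prod_{j<\ell}\frac{q_j\,(\mathbb E\phi'(\sqrt{q_j}Z))^2}{\mathbb E\phi(\sqrt{q_j}Z)^2}\Bigg).$$

Each factor is $1-\frac23q_j^2+O(q_j^3)$, and $q_j\sim1/(2j)$ at $\sigma_w=1$. The product therefore has a positive limit for every $\sigma_w\le1$.

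Thus the mean field value is of order $n$ both inside the ordered phase and at $(1,0)$. By Proposition 3, at $(1,0)$ and sufficiently large depth it exceeds the typical value of $G_\ell$ by a factor of at least $cn/\log^3n$.

## VI. Conclusion

For noiseless tanh networks in the ordered phase, the Gaussian bound on the MI remains positive and finite at infinite depth. Without biases it is at least proportional to the width for fixed $\sigma_w<1$. For every fixed bias variance it is at most polylogarithmic when $\lambda_1$ is negative and $O(1/n)$. In the bias-free case, the EoC therefore retains far less linearly decodable information than any fixed smaller weight variance.

These results do not address fixed positive noise, under which the peak in [1] was observed, or the chaotic phase. The upper bound on $G_\ell$ holds in probability rather than in mean, and we have not quantified the depth at which it sets in. A lower bound of order $n$ with biases, and the exact power of $\log n$ at the EoC, remain open.

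## References

[1] J. Tanner and G. Ughi, "Mutual information of neural network initialisations: Mean field approximations," arXiv:2102.04374, 2021.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli, "Exponential expressivity in deep neural networks through transient chaos," *NeurIPS*, 2016.

[3] S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein, "Deep information propagation," *ICLR*, 2017.

[4] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *NeurIPS*, 2018.

[5] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," arXiv:2108.12615, 2021.

[6] D. Schröder, H. Cui, D. Dmitriev and B. Loureiro, "Deterministic equivalent and error universality of deep random features learning," arXiv:2302.00401, 2023.

[7] D. Bosch, A. Panahi and B. Hassibi, "Precise asymptotic analysis of deep random feature models," arXiv:2302.06210, 2023.

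[8] A. Combette, N. Pustelnik and A. Venaille, "Correlation flow governs learning at criticality," arXiv:2608.08350, 2026.

[9] R. Feng et al., "Rank diminishing in deep neural networks," arXiv:2206.06072, 2022.

[10] N. Haas, F. Gatine, A. M. Cosse and Z. Bouraoui, "Why deep Jacobian spectra separate: Depth-induced scaling and singular-vector alignment," arXiv:2602.12384, 2026.

[11] S. Matzberger and J. Prochno, "The information cost of depth in random ReLU networks," arXiv:2612.30696, 2026.

[12] B. Kalinin and V. Sadovskaya, "Normal forms for non-uniform contractions," *J. Mod. Dyn.*, vol. 11, 2017.

[13] C. González-Tokman and A. Quas, "Stability and collapse of the Lyapunov spectrum for Perron–Frobenius operator cocycles," arXiv:1806.08873, 2018.

[14] L. Arnold, *Random Dynamical Systems*. Springer, 1998.

[15] E. S. Key, "Lyapunov exponents for matrices with invariant subspaces," *Ann. Probab.*, vol. 16, 1988.

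[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[17] C. M. Newman, "The distribution of Lyapunov exponents: Exact results for random matrices," *Commun. Math. Phys.*, vol. 103, 1986.

[18] G. H. Hardy and S. Ramanujan, "Asymptotic formulae in combinatory analysis," *Proc. London Math. Soc.*, vol. 17, 1918.

[19] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[20] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[21] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

[22] Z. D. Bai and Y. Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix," *Ann. Probab.*, vol. 21, 1993.

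[23] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.
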